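# LEARNING MEAN-CENTRIC EQUILIBRIA: A SHORT CONVERGENCE PROOF VIA ACTION COUNTS

Claude

*Autonomous unpublished manuscript*

***Abstract*—The subject of this paper is empirical centroid fictitious play (ECFP), a learning rule for games with many players. Swenson, Kar and Xavier showed that the empirical frequencies of ECFP approach the set of mean-centric equilibria (MCE) whenever each utility is the sum of a private term and a common permutation-invariant term. A short, self-contained proof of their theorem is given under the same hypotheses. The potential is written as a homogeneous polynomial with nonnegative coefficients and is evaluated at the action counts instead of the frequencies. Since counts never decrease, neither does the gradient of the potential. This yields one inequality, with no error term, from which the theorem follows. No remainder bound, Lipschitz estimate, infinite series or continuous-time approximation is needed.**

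## I. INTRODUCTION

When many agents adapt to one another at once, even a simple behavior rule can be hard to analyze. The standard example is fictitious play (FP) [1], [2], in which each player best responds to the observed frequencies of every opponent. Empirical centroid fictitious play (ECFP) [3] reduces the information required by having all players respond to a single averaged distribution. In [4], Swenson, Kar and Xavier defined the mean-centric equilibria (MCE) of a game and proved that, for a class of utilities recalled below, the individual frequencies of ECFP approach this set.

Two methods have been used to prove convergence of ECFP. The proofs in [3], [4] follow the treatment of FP by Monderer and Shapley [5]. A potential is shown to increase up to a summable error. It is deduced that most rounds are near equilibrium, and the exceptional rounds are then excluded. The shortest form of this method that we know uses a lemma on sequences recorded by Cardaliaguet and Hadikhanloo [6]. The second method [7], [8] treats ECFP with identical utilities through the theory of differential inclusions [9]. It allows general step sizes but needs considerably more machinery.¹

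Both methods work with frequencies, which move up and down. We work with the number of times each action has been played, which can only go up. For a suitably normalized potential, this monotonicity replaces the estimates.

The paper makes two contributions. (i) We show that the action counts of ECFP satisfy an inequality, (8) below, that holds between any two rounds with no error term. (ii) We derive the main theorem of [4] at full strength by applying this inequality twice.

Several ingredients are borrowed. On mixed strategies, our potential is the one implicit in [4], which descends from [5]. That best responses maximize a linearized potential is the known link between FP and the conditional gradient method (see, e.g., [11]). Cumulative quantities were already used by Robinson [2]. Homogeneous polynomials with nonnegative coefficients are the setting of the Baum–Eagon inequality [12], and the device of reaching that setting by adding constants and homogenizing appears in [13]. Our last step is the differencing argument of the monotone density theorem [14, Theorem 1.7.2]. We have not seen these ideas combined in the analysis of FP or ECFP. None of the cited results is assumed in the proof.

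Section II fixes notation. Section III defines ECFP and summarizes the existing argument. Section IV constructs the potential and proves the theorem, and Section V concludes.

¹ *Berger [10] gives a very simple convergence proof for FP with alternating updates in nondegenerate ordinal potential games. Here updates are simultaneous and the game may be degenerate.*

## II. PRELIMINARIES

Consider a finite game with players $1,\dots,n$ and utilities $u_1,\dots,u_n$. The hypotheses are those of [4].

**A. 1.** *Every player has the action set $Y=\{1,\dots,m\}$.*

**A. 2.** *There are functions $f_i:Y\to\mathbb R$ and $\phi:Y^n\to\mathbb R$, with $\phi$ unchanged by permutations of its arguments, such that $u_i(y)=f_i(y_i)+\phi(y)$ for all $i$ and $y$.*

Let $\Delta\subset\mathbb R^m$ be the probability simplex, and identify actions with its vertices. For $x=(x_1,\dots,x_n)\in(\mathbb R^m)^n$, put

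$$F_i(x_i)=\sum_{k\in Y}f_i(k)\,x_i(k),\qquad \Phi(x)=\sum_{y\in Y^n}\phi(y)\,x_1(y_1)\cdots x_n(y_n).$$

Thus $F_i$ is linear, and $\Phi$ is multilinear and symmetric. The expected utility of player $i$ at a mixed profile $p\in\Delta^n$ is $U_i(p)=F_i(p_i)+\Phi(p)$.

The centroid of $x$ is $\bar x=\frac1n\sum_i x_i$. We write $(g_i,\bar p_{-i})$ for the profile in which player $i$ uses $g_i$ and everyone else uses $\bar p$. Call $g\in\Delta^n$ a *centroid best response* to $p\in\Delta^n$ if, for every $i$, the strategy $g_i$ maximizes $U_i(\cdot,\bar p_{-i})$ over $\Delta$. The set of MCE is

$$M=\{p\in\Delta^n:\ p\text{ is a centroid best response to }p\}.$$

The Euclidean distance from $p$ to $M$ is denoted by $d(p,M)$. Inequalities between vectors are coordinatewise.

## III. EMPIRICAL CENTROID FICTITIOUS PLAY

Let $a(t)\in\Delta^n$ be the profile of actions in round $t\ge1$. The action counts and the empirical frequencies are

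$$x(t)=\sum_{s=1}^t a(s),\qquad q(t)=\frac{x(t)}{t}\in\Delta^n. \tag{1}$$

The sequence $\{a(t)\}_{t\ge1}$ is an *ECFP process* if $a(t+1)$ is a centroid best response to $q(t)$ for every $t\ge1$. The first profile is arbitrary, and ties may be broken in any way. This agrees with [4], since by linearity an action that is optimal among pure strategies is optimal in $\Delta$.

For comparison, we outline the existing argument. Let $\alpha_t$ be the total gain available to the players from replacing $q_i(t)$ by a best response to $\bar q(t)$. The proof in [4] bounds the higher-order terms in an expansion of the potential, sums to obtain $\sum_t\alpha_t/t<\infty$, and applies Kronecker's lemma to show that the averages of $\alpha_t$ vanish. It then adapts three lemmas from [3] to pass to convergence of the whole sequence. One can replace those three lemmas by a Lipschitz estimate, giving $|\alpha_{t+1}-\alpha_t|=O(1/t)$, and the argument of [6, Lemma 2.7], which shows that a large value of $\alpha_t$ would persist long enough to raise the average. The remainder bound, the series and the averaging step are still required.

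The proof below needs none of these three, and no Lipschitz estimate.

## IV. A HOMOGENEOUS POTENTIAL

Adding constants to $f_i$ and $\phi$ changes no best response, so it changes neither $M$ nor the ECFP processes. We therefore assume that $f_i\ge0$ and $\phi\ge0$. Let $\sigma(x)=\sum_{k}\bar x(k)$, a linear form equal to $1$ on $\Delta^n$, and define

$$P(x)=\Phi(\bar x,\dots,\bar x)+\sigma(x)^{n-1}\sum_{i=1}^nF_i(x_i). \tag{2}$$

This polynomial is homogeneous of degree $n$, so

$$P(tx)=t^nP(x),\qquad \nabla P(tx)=t^{n-1}\nabla P(x),\qquad \nabla P(x)\cdot x=nP(x). \tag{3}$$

Its coefficients are nonnegative, so for $x,h\ge0$,

$$P(x+h)\ge P(x)+\nabla P(x)\cdot h,\qquad \nabla P(x+h)\ge\nabla P(x). \tag{4}$$

Indeed, when either left side is expanded in powers of $h$, all terms are nonnegative, and the right side keeps only some of them.

**Proposition 1.** *Let $p,g\in\Delta^n$. Then $g$ is a centroid best response to $p$ if and only if it maximizes $g'\mapsto\nabla P(p)\cdot g'$ over $\Delta^n$.*

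*Proof:* Since $\Phi$ is symmetric and multilinear, the derivative of the first term of (2) at $p$ in the direction $g$ is $n\Phi(\bar g,\bar p,\dots,\bar p)=\sum_i\Phi(g_i,\bar p_{-i})$. Since $\sigma(p)=\sigma(g)=1$, that of the second term is $\sum_iF_i(g_i)+(n-1)\sum_iF_i(p_i)$. Hence

$$\nabla P(p)\cdot g=\sum_{i=1}^nU_i(g_i,\bar p_{-i})+(n-1)\sum_{i=1}^nF_i(p_i). \tag{5}$$

The last sum does not involve $g$, and the first is maximal exactly when each of its terms is. ∎

### A. Main Result

**Theorem 1** ([4, Theorem 2]). *Under A.1 and A.2, every ECFP process satisfies $d(q(t),M)\to0$ as $t\to\infty$.*

*Proof:* *Step 1: the inequality.* Let $g\in\Delta^n$ and $s\ge t\ge1$. The vector $\nabla P(x(s))$ is a positive multiple of $\nabla P(q(s))$, so Proposition 1 gives

$$\nabla P(x(s))\cdot a(s+1)\ge\nabla P(x(s))\cdot g. \tag{6}$$

Since $x(s+1)=x(s)+a(s+1)$ and $x(s)\ge x(t)\ge 0$, it follows from (4) and (6) that

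$$P(x(s+1))-P(x(s))\ \ge\ \nabla P(x(s))\cdot g\ \ge\ \nabla P(x(t))\cdot g. \tag{7}$$

Adding (7) for $s=t,\dots,t+\ell-1$, we obtain

$$P(x(t+\ell))\ \ge\ P(x(t))+\ell\,\nabla P(x(t))\cdot g\qquad\text{for all }t,\ell\ge1,\ g\in\Delta^n. \tag{8}$$

*Step 2: the potential converges.* Take $\ell=1$ and $g=x(t)/t$ in (8). By (3), $P(x(t+1))\ge\frac{t+n}{t}P(x(t))$. Equivalently, the sequence

$$R(t)=\frac{P(x(t))}{t(t+1)\cdots(t+n-1)}=P(q(t))\,\frac{t^n}{t(t+1)\cdots(t+n-1)}$$

is nondecreasing. It is bounded by $\max_{\Delta^n}P$, so it has a finite limit $w$. The last fraction tends to $1$, and therefore $P(q(t))\to w$.

*Step 3: limit points are MCE.* Let $p$ be a limit point of $\{q(t)\}$, so that $P(p)=w$. Fix $g\in\Delta^n$ and $\varepsilon>0$. Take $\ell=\lceil\varepsilon t\rceil$ in (8) and divide by $t^n$:

$$\Big(1+\frac\ell t\Big)^nP(q(t+\ell))\ \ge\ P(q(t))+\frac\ell t\,\nabla P(q(t))\cdot g. \tag{9}$$

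Let $t\to\infty$ along a subsequence on which $q(t)\to p$. By Step 2, both $P(q(t))$ and $P(q(t+\ell))$ tend to $w$, so

$$(1+\varepsilon)^nw\ \ge\ w+\varepsilon\,\nabla P(p)\cdot g.$$

Subtract $w$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Using (3),

$$\nabla P(p)\cdot g\ \le\ nw\ =\ nP(p)\ =\ \nabla P(p)\cdot p.$$

As $g$ was arbitrary, $p\in M$ by Proposition 1. Thus $\{q(t)\}$ is a sequence in the compact set $\Delta^n$ all of whose limit points lie in $M$. Hence $M$ is nonempty and $d(q(t),M)\to0$. ∎

### B. Extensions

The proof of Theorem 1 is complete. We note two other settings to which it applies.

*Inexact responses.* Suppose that $\sum_iU_i(a_i(s+1),\bar q_{-i}(s))$ falls short of its maximum by $\eta_s\ge0$, and that the tails $r_t=\sum_{s\ge t}\eta_s/s$ are finite, so that $r_t\to0$. By (3) and (5), the lower bounds in (6) and (7) drop by $s^{n-1}\eta_s$. Step 2 then gives $R(t+1)\ge R(t)-\eta_t/t$. Hence $R(t)-r_t$ is nondecreasing, and $P(q(t))$ still converges. The right side of (9) drops by at most $(1+\ell/t)^nr_t$, which tends to $0$, so the conclusion is unchanged. Since the utilities are Lipschitz on bounded sets, this covers the distributed setting of [3], in which players respond to estimates of $\bar q(t)$ with error $O(t^{-\beta}\log t)$ for some $\beta>0$.

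*Classical FP.* Consider a finite game in which all players have the same utility, taken nonnegative, with no symmetry and no common action set. Let $P=U$ be the multilinear extension of that utility. Then (3) and (4) hold, and $\nabla P(p)\cdot g=\sum_iU(g_i,p_{-i})$, so Proposition 1 holds for ordinary best responses. Steps 1–3 now show that FP approaches the set of Nash equilibria, which is the theorem of Monderer and Shapley [5].

## V. CONCLUSIONS

Convergence of ECFP to the set of MCE follows from a single inequality for the action counts. Over one round, the inequality shows that the potential converges. Over $\lceil\varepsilon t\rceil$ rounds, it shows that every limit point is an equilibrium. The argument uses the uniform averaging in (1), and we do not recover the results of [7], [8] on general step sizes and arbitrarily slowly vanishing errors. Whether those results have an equally short proof is a natural question.
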